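# Sharp Oracle Complexity for Tame Nonconvex Constrained DC-Regularized Optimization on Compact Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic problems with smooth nonconvex equality constraints and a nonsmooth difference-of-convex (DC) regularizer. Under bounded variance $\sigma^2$ and mean-squared smoothness, the best known oracle complexity for a stochastic $\varepsilon$-KKT point is $\mathcal O(\varepsilon^{-3})$. We improve this rate on every fixed tame (o-minimal) instance that satisfies the standard Lipschitz bounds and whose nearly feasible points form a bounded set. A clipped momentum penalty method needs $\mathcal O(\varepsilon^{-2})$ stochastic gradients in expectation, provided that it starts at a feasible point or in a region where the constraints satisfy an error bound. If the data are subanalytic and the error bound holds, a second method needs $(1+o(1))\sigma^2/\varepsilon^2$ samples in expectation, each used for at most two gradient evaluations. This is the cost of estimating a single mean, and we prove that the constant cannot be lowered. Neither method requires isolated solutions, second-order conditions, or knowledge of a Łojasiewicz exponent. The hidden constant and the $o(1)$ term depend on the instance.

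## 1 Introduction

This paper concerns the stochastic program

$$
\min_{x\in\mathbb R^n}\ F(x)=f(x)+h(x)-g(x)\quad\text{s.t.}\quad c(x)=0,\qquad f(x)=\mathbb E_\xi[\mathbf f(x,\xi)]. \tag{P}
$$

The loss $f$ and the constraint map $c:\mathbb R^n\to\mathbb R^m$ are smooth, and $f$ is accessed through stochastic gradients. The functions $h$ and $g$ are convex and may both be nonsmooth. Each has a computable proximal mapping.

Li, Cui and Wang [17] introduced the penalty framework MoSSP for (P). From a nearly feasible point, and under a constraint qualification, it finds a stochastic $\varepsilon$-KKT point with $\mathcal O(\varepsilon^{-4})$ oracle calls using Polyak momentum and $\mathcal O(\varepsilon^{-3})$ using recursive momentum. The second rate matches the lower bound of Arjevani et al. [1], so the question appears settled.

That lower bound, however, uses a different objective for each $\varepsilon$, in growing dimension. In applications one has a single problem, built from polynomials, norms and analytic functions, and wants to know what accuracy costs on it. Estimating $\nabla f$ at one point to accuracy $\varepsilon$ already takes $\sigma^2/\varepsilon^2$ samples. We show that on such problems, under compactness and a constraint error bound, finding an $\varepsilon$-KKT point asymptotically takes no more.

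### 1.1 Motivating Examples

**Sparse classification on the sphere.** The main test problem of [17] minimizes a logistic loss plus $\lambda(\|x\|_1-\|x\|_2)$ subject to $\|x\|^2=1$. For any bounded feature distribution the expected loss is analytic. The regularizer and the constraint are semialgebraic.

**Sparse PCA and CCA.** The loss is quadratic, the feasible set is a product of spheres, and the regularizer may be capped $\ell_1$, truncated $\ell_1$, SCAD or MCP. Solutions can be degenerate or non-isolated, for example when eigenvalues coincide.

For bounded data and a start near the feasible set, both examples satisfy all our assumptions once $\mathbf f$ and $c$ are truncated far from that set.

### 1.2 Related Work

For stochastic objectives with deterministic nonconvex constraints, rates of order $\varepsilon^{-3}$, up to logarithms, appear in [19, 22]. They were extended to DC regularizers in [17]. See [6] for momentum in unconstrained stochastic DC optimization.

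Faster rates have required more structure. Convex problems admit $\tilde{\mathcal O}(\varepsilon^{-2})$ [13]. Variance reduction under a global Kurdyka–Łojasiewicz inequality with known parameters is analyzed in [12], for the objective gap of smooth unconstrained problems. Local Łojasiewicz analyses of stochastic gradient descent give rates that deteriorate with the exponent [23]. Uniform convergence of empirical gradients [20] needs few samples in fixed dimension, but it does not bound the number of gradient evaluations.

Sharp constants are known at nondegenerate solutions [9, 10, 21]. The closest predecessor of our second method is ROOT-SGD [16], which attains a unit leading constant for strongly convex unconstrained problems. We use its estimator.

Our geometric tool is Kurdyka's bound on the length of gradient curves [15], in the form developed in [5, 8]. We also borrow the primal-dual lifting of [2], the step normalization of SPIDER [11], and the gradient truncation of [19]. Our contributions are as follows.

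▶ **A complexity bound governed by length.** The cost of a clipped penalty method is linear in a geometric length $\ell$ that the method does not know (Theorem 3.1). The trivial estimate of $\ell$ recovers the orders in [17].

▶ **The rate $\varepsilon^{-2}$ on tame problems.** Under a boundedness condition, $\ell$ is bounded uniformly in the accuracy and in the penalty parameter (Theorem 3.2). From a feasible point, this yields $\varepsilon$-KKT points with $\mathcal O(\varepsilon^{-2})$ samples and no constraint qualification.

▶ **The exact constant.** For subanalytic problems with a bounded nearly feasible set and an error bound, $(1+o(1))\sigma^2/\varepsilon^2$ samples suffice (Theorem 3.4). No method achieves a smaller constant on all such problems (Theorem 3.5).

## 2 Preliminaries

**Table 1.** Number of samples for a stochastic $\varepsilon$-KKT point.

| Algorithm | Structure | Constraint condition | Stoch. assump. | Samples |
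|---|---|---|---|---|
| MoSSP-P [17] | general | error bound, nearly feasible start | BV | $\mathcal O(\varepsilon^{-4})$ |
| MoSSP-R [17] | general | error bound, nearly feasible start | BV, MSS | $\mathcal O(\varepsilon^{-3})$ |
| **Algorithm 1, Polyak** | tame | error bound or feasible start | BV | $\mathcal O(\varepsilon^{-3})$ |
| **Algorithm 1, recursive** | tame | error bound or feasible start | BV, MSS | $\mathcal O(\varepsilon^{-2})$ |
| **Algorithm 2** | subanalytic | error bound | BV, MSS | $(1+o(1))\sigma^2\varepsilon^{-2}$ |

*Notes.* BV is bounded variance and MSS is mean-squared smoothness. The last three rows count samples in expectation and use Assumption 2.4. The error bound is imposed along the iterates in [17] and on a fixed region here.

**Notations.** Norms are Euclidean, $\nabla c$ is the transposed Jacobian, and $g^*$ is the convex conjugate of $g$. If $S$ is $C^1$ and $H$ is convex, then $\partial(S+H)=\nabla S+\partial H$. We write $a_k\asymp b_k$ when the ratio stays between two positive constants. Our algorithms use each sample for at most two gradient evaluations and then discard it.

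### 2.1 Approximate Solutions

We use the solution concepts of [17].

**Definition 2.1.** Let $(\bar x,\bar y,\bar u,\bar\lambda)$ be random, with

$$
\bar u\in\nabla f(\bar x)+\nabla c(\bar x)\bar\lambda+\partial h(\bar x)-\partial g(\bar y)\ \text{ a.s.},\qquad
\max\{\mathbb E\|\bar u\|^2,\ \mathbb E\|\bar x-\bar y\|^2\}\le\varepsilon^2 .
$$

Then $\bar x$ is a *stochastic $\varepsilon$-KKT point* if $\mathbb E\|c(\bar x)\|^2\le\varepsilon^2$. It is a *stochastic $\varepsilon$-stationary point* if $\mathbb E\|\nabla c(\bar x)c(\bar x)\|^2\le\varepsilon^2$. A *KKT point* is the case $\varepsilon=0$ of the first notion.

### 2.2 Tame Problems

**Definition 2.2.** Problem (P) is *tame* if $h$, $g$, and the restrictions of $f$ and $c$ to every ball are definable in one o-minimal structure on the real field [24]. It is *subanalytic* if this structure can be taken to be $\mathbb R_{\rm an}$.

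In particular, (P) is subanalytic when $h$ and $g$ are semialgebraic and each of $f$ and $c$ is analytic or semialgebraic.

### 2.3 Main Assumptions

The first three assumptions are those of [17].

**Assumption 2.1.** The function $f$ is $L$-smooth, $c$ is $L_c$-smooth, and $F^*=\inf F>-\infty$. The maps $f,h,g,c$ are $G$-Lipschitz on $\mathbb R^n$, and $\|c\|\le C_c$.

**Assumption 2.2.** For some $\sigma>0$ and all $x$, we have $\mathbb E\nabla\mathbf f(x,\xi)=\nabla f(x)$ and $\sigma^2(x):=\mathbb E\|\nabla\mathbf f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2.3.** For all $x,y$, we have $\mathbb E\|\nabla\mathbf f(x,\xi)-\nabla\mathbf f(y,\xi)\|^2\le L^2\|x-y\|^2$.

The next two involve the starting point $x^0$, which does not depend on $\varepsilon$.

**Assumption 2.4.** Either (a) the set $\mathcal X=\{x:\|c(x)\|\le c_0\}$ is bounded for some $c_0>\|c(x^0)\|$, or (b) $x^0$ is feasible and $F$ is coercive.

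**Assumption 2.5.** Assumption 2.4(a) holds, and $\|\nabla c(x)c(x)\|\ge\kappa\|c(x)\|$ on $\mathcal X$ for some $\kappa\in(0,G]$.

For $c(x)=\|x\|^2-1$, this inequality holds for every $c_0<1$.

## 3 Momentum-Based Penalty Algorithms

### 3.1 Algorithmic Framework

Following [2], introduce a dual variable $b$ for $g$. Write $w=(x,b)$ and

$$
P_\rho(w)=\underbrace{f(x)+\tfrac\rho2\|c(x)\|^2-\langle b,x\rangle}_{S_\rho(w)}+\underbrace{h(x)+g^*(b)}_{H(w)} .
$$

By the Fenchel–Young inequality, $P_\rho(w)\ge F(x)+\frac\rho2\|c(x)\|^2$. Also $\|b\|\le G$ wherever $P_\rho$ is finite. The function $S_\rho$ is $\Lambda_\rho$-smooth with

$$
\Lambda_\rho=1+L+\rho(G^2+C_cL_c).
$$

We start at $w^0=(x^0,\ x^0-\operatorname{prox}_g(x^0))$ and set $\Delta_\rho=P_\rho(w^0)-F^*<\infty$.

Given an estimate $d$ of $\nabla f(x)$, let $\hat d$ be its projection onto the ball of radius $G$ about the origin. A *step* of size $\mu$ from $(w,d)$ computes

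$$
\begin{aligned}
x^+&=\operatorname{prox}_{\mu h}\big(x-\mu(\hat d+\rho\nabla c(x)c(x)-b)\big),\\
y^+&=\operatorname{prox}_{g/\mu}(x+b/\mu),\qquad b^+=b+\mu(x-y^+).
\end{aligned}\tag{3.1}
$$

Put $w^+=(x^+,b^+)$ and $s(w,d)=(w-w^+)/\mu$. As in MoSSP, the two proximal mappings can be evaluated in parallel. Each step produces a vector

$$
v=(u,\ y^+-x^+)\in\partial P_\rho(w^+),
$$

where $u$ satisfies the inclusion in Definition 2.1 at $(x^+,y^+)$ with multiplier $\rho c(x^+)$ (Lemma B.1). We call $v$ the *residual* of the step.

Steps are grouped into *rounds* of preset length. Round $k$ begins at a point $x_k$ and uses a single estimate $d_k$. For $k\ge2$ it draws one sample and applies one of the updates

$$
\begin{aligned}
\text{Polyak:}\quad&d_k=(1-\alpha_k)d_{k-1}+\alpha_k\nabla\mathbf f(x_k,\xi_k),\\
\text{recursive [7]:}\quad&d_k=\nabla\mathbf f(x_k,\xi_k)+(1-\alpha_k)\big(d_{k-1}-\nabla\mathbf f(x_{k-1},\xi_k)\big).
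\end{aligned}\tag{3.2}
$$

### 3.2 The Clipped Method

The first method limits the distance travelled per sample.

> **Algorithm 1: Clipped momentum penalty method**
>
> **Input:** $\varepsilon$ and $\rho$. Set $\mu=1/(4\Lambda_\rho)$, $\alpha_k\equiv\alpha=(\varepsilon/(1500\sigma))^2$ and $K_0=\lceil1/\alpha\rceil$. Set $\bar r=\alpha\sigma/L$ for recursive momentum, or $\bar r=\alpha^{3/2}\sigma/L$ for Polyak momentum. Set $M=\lceil4\bar r/(\mu\varepsilon)\rceil$ and $r=\bar r/M$.
>
> **For** $K=K_0,2K_0,4K_0,\dots$:
> 1. Set $w=w^0$. Let $d_1$ be the average of $K_0$ fresh stochastic gradients at $x^0$.
> 2. Run $K$ rounds of $M$ steps. After each step, set $w\leftarrow w+\beta(w^+-w)$ with $\beta=\min\{1,\,r/\|w^+-w\|\}$.
> 3. Let $\tilde w$ be the starting point of a uniformly chosen one of these $KM$ steps. Let $\tilde d$ be the average of $K$ fresh stochastic gradients there.
> 4. If $\|s(\tilde w,\tilde d)\|\le\varepsilon/2$, **output** the result of the step (3.1) from $(\tilde w,\tilde d)$.

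**Oracle Complexity of Algorithm 1.** For a level $\tau\in\mathbb R$, define

$$
m(\tau)=\inf\Big\{\big(\|v\|^2+|P_\rho(w)-\tau|/\mu\big)^{1/2}:\ w\in\operatorname{dom}H,\ v\in\partial P_\rho(w)\Big\}.
$$

This measures the smallest slope of $P_\rho$ near level $\tau$. The *descent length* is

$$
\ell=\ell(\varepsilon,\rho)=\int_{F^*}^{P_\rho(w^0)}\frac{d\tau}{\max\{\varepsilon/4,\ m(\tau)\}}\ \le\ \frac{4\Delta_\rho}{\varepsilon}. \tag{3.3}
$$

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and also Assumption 2.3 if recursive momentum is used. Let $0<\varepsilon\le\min\{1,\sigma\}$ and $\rho>0$. Then Algorithm 1 stops almost surely, and its output $\bar x$ and residual $\bar v$ satisfy*

$$
\mathbb E\|\bar v\|^2\le\varepsilon^2,\qquad \rho\,\mathbb E\|c(\bar x)\|^2=\mathcal O(\Delta_\rho+\varepsilon\sigma/L+\varepsilon^2).
$$

*The expected number of samples is at most*

$$
\bar N=\mathcal O\Big(\frac{\sigma^2+\sigma L\ell}{\varepsilon^2}\Big)\ \text{(recursive)},\qquad
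\bar N=\mathcal O\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{\sigma^2L\ell}{\varepsilon^3}\Big)\ \text{(Polyak)}.
$$

*The expected number of steps is $\mathcal O\big(\bar N+\Lambda_\rho(\ell+\sigma/L)/\varepsilon\big)$. All constants in this theorem are absolute.*

When $\Delta_\rho=\mathcal O(1)$, the bound (3.3) gives the orders $\varepsilon^{-3}$ and $\varepsilon^{-4}$ of [17]. On tame problems $\ell$ is much smaller.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.4 hold. The following bounds are uniform over $\varepsilon\in(0,1]$ and all sufficiently large $\rho$.*

1. *If (P) is tame, then $\ell=\mathcal O(1)$.*
2. *If $h,g,c$ are as in Definition 2.2 and $f$ is any $C^p$ function with $p\ge2$, then $\ell=\mathcal O(\varepsilon^{-n/(p-1)})$.*

**Corollary 3.3.** *Let (P) be tame, suppose Assumptions 2.1–2.4 hold, and let $\varepsilon$ be sufficiently small. Algorithm 1 with recursive momentum uses $\mathcal O(\varepsilon^{-2})$ samples in expectation in each of the following cases.*

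1. *With $\rho=(3G+1)/\varepsilon$, it returns a stochastic $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ expected steps.*
2. *Under Assumption 2.5, with $\rho=(3G+1)/(\kappa\varepsilon)$, it returns a stochastic $\varepsilon$-KKT point in $\mathcal O(\varepsilon^{-2})$ expected steps.*
3. *If $x^0$ is feasible and $\rho$ is a large enough constant multiple of $\varepsilon^{-2}$, it returns a stochastic $\varepsilon$-KKT point in $\mathcal O(\varepsilon^{-3})$ expected steps. No constraint qualification is needed.*

*With Polyak momentum, Assumption 2.3 can be dropped, and the sample and step counts are $\mathcal O(\varepsilon^{-3})$. If $f$ is $C^\infty$ but not definable, all these counts hold with an extra factor $\varepsilon^{-o(1)}$.*

**Remark 3.1.** The geometric constants in Theorem 3.2(1) are uniform over definable families. For sparse PCA in a given dimension, with common constants in the assumptions, one bound covers all covariance matrices, whatever their eigenvalue gaps. The constants may grow quickly with $n$. In case 3 of the corollary the multipliers may be unbounded as $\varepsilon\to0$, which Definition 2.1 permits.

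### 3.3 The Averaged Method

The second method removes $\ell$ from the leading term. Put $\omega_k=\ln(k+2)$ and

$$
\alpha_k=\frac1k,\qquad \rho_k=\rho_0\sqrt k\,\omega_k^4,\qquad \mu_k=\frac1{4\omega_k\Lambda_{\rho_k}},\qquad M_k=\lceil\omega_k^2\rceil. \tag{3.4}
$$

The total step size in round $k$ is $\gamma_k=M_k\mu_k\asymp k^{-1/2}\omega_k^{-3}$, so $\gamma_k\rho_k\asymp\omega_k$. Superscripts index individual steps. Step $i$ goes from $w^i$ to $w^{i+1}$, with parameters $\mu^i,\rho^i$ and vectors $s^i,v^i$. Define also

$$
A_K=\sum_{k<K}k^2\|x_{k+1}-x_k\|^2 .
$$

> **Algorithm 2: Averaged momentum penalty method**
>
> **Input:** a budget $K$ and $\rho_0>0$.
> 1. Start from $w^0$ with $d_1=\nabla\mathbf f(x^0,\xi_1)$. Run $K$ rounds with recursive momentum and the parameters (3.4). Round $k$ has $M_k$ unclipped steps.
> 2. Let $I$ be the set of steps in the rounds $k>(1-\omega_K^{-1/2})K$. Let $i_1$ and $i_2$ be the first and last $i\in I$ with $\|s^i\|^2\le\omega_K^5/K$.
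> 3. *Accept* the run if these indices exist, $i_1<i_2$, $A_K\le K/\omega_K^2$, and $\sum_{i\in I}\mu^i\|s^i\|^2\le\gamma_K\omega_K^3$.
> 4. If the run is accepted, **output** the result of a step $i\in(i_1,i_2]$ drawn with probability proportional to $\mu^i$. Otherwise **output** the result of Algorithm 1 with recursive momentum, fresh samples, $\varepsilon=K^{-1/2}$ and $\rho=\rho_0\sqrt K$.

**Oracle Complexity of Algorithm 2.**

**Theorem 3.4.** *Let (P) be subanalytic, suppose Assumptions 2.1–2.3 and 2.5 hold, and let $\rho_0\ge3G/(\kappa c_0)$. If the rounds in line 1 are continued indefinitely, then $x_k$ converges almost surely to a KKT point $x^\infty$. Put $\sigma_\infty^2=\mathbb E[\sigma^2(x^\infty)]\le\sigma^2$.*

*As $K\to\infty$, Algorithm 2 uses $(1+o(1))K$ samples and $\mathcal O(K\log^2K)$ steps in expectation, and its output satisfies*

$$
\mathbb E\big[\|\bar u\|^2+\|\bar x-\bar y\|^2\big]\le\frac{\sigma_\infty^2+o(1)}{K},\qquad \mathbb E\|c(\bar x)\|^2=o(1/K).
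$$

*Hence, for every $\eta>0$, the budget $K=\lceil(1+\eta)\sigma^2/\varepsilon^2\rceil$ gives a stochastic $\varepsilon$-KKT point for all sufficiently small $\varepsilon$.*

**Remark 3.2.** Three requirements meet at the exponent $1/2$ in (3.4).

- Feasibility $o(K^{-1/2})$ calls for $\rho_K\gg\sqrt K$.
- The correction term in recursive momentum is negligible when $\gamma_K\ll K^{-1/2}$.
- Such short steps suffice if the remaining decrease of the objective is $o(\gamma_K)$.

Subanalyticity bounds the decrease that remains at residual $K^{-1/2}$ by $\mathcal O(K^{-(1+\nu)/2}+1/\rho_K)$ for some $\nu>0$. Logarithmic margins therefore work for every $\nu$ at once.

The leading constant is optimal.

**Theorem 3.5.** *For each $\sigma>0$ there are semialgebraic instances of (P) in $\mathbb R^2$, indexed by $\theta\in[-\frac12,\frac12]$ and satisfying Assumptions 2.1–2.5 with common constants, with the following property. Suppose a method returns, on each instance, a stochastic $\varepsilon$-KKT point for all sufficiently small $\varepsilon$, after drawing $N_\varepsilon$ samples. Then*

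$$
\sup_\theta\ \limsup_{\varepsilon\to0}\ \varepsilon^2\,\mathbb E_\theta N_\varepsilon\ \ge\ \sigma^2 .
$$

*This holds even if the method is randomized, stops adaptively, and reuses its samples without limit.*

## 4 Conclusion and Discussion

The rate $\varepsilon^{-3}$ is a worst case over problems that change with $\varepsilon$. On a fixed tame instance of (P) satisfying our assumptions, the rate improves to $\varepsilon^{-2}$. With subanalytic data and an error bound, the leading term of the sample complexity is $\sigma^2/\varepsilon^2$. Nonconvexity, the constraints, the DC structure and the dimension affect only lower-order terms.

We give no rate for the $o(1)$ term in Theorem 3.4, and we do not claim that it is uniform over instances. It remains open whether the exact constant holds without a constraint qualification, or when the concave part is itself a nonsmooth expectation.

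## Appendix A Preliminaries on Tame Functions

We use four standard facts about o-minimal structures [24].

- **(T1)** A set described by a first-order formula in definable sets is definable. In particular, conjugates and subdifferentials of definable functions are definable.
- **(T2)** A definable family of nonempty sets has a definable selection.
- **(T3)** In a definable family of subsets of $\mathbb R$, each member is a union of boundedly many points and intervals. In a definable family of curves, each domain splits into boundedly many points and open intervals on which the curve is $C^1$ with monotone coordinates.
- **(T4)** A function of one variable definable in $\mathbb R_{\rm an}$ is, as $t\downarrow0$, either eventually zero or asymptotic to $at^q$ with $a\ne0$ and $q\in\mathbb Q$.

Let $U$ be a bounded open ball, and let $\varphi$ be the sum of a $C^1$ function and a proper closed convex function. Define

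$$
m_\varphi(\tau)=\inf\{\|v\|: w\in U,\ \varphi(w)=\tau,\ v\in\partial\varphi(w)\},\qquad V_z(\varphi)=\{\tau:m_\varphi(\tau)\le z\},
$$

with $\inf\emptyset=\infty$. We write $|V|$ for Lebesgue measure. The next two lemmas are versions of results in [4, 5, 8, 15]. We prove them in the form we need.

**Lemma A.1.** *Suppose $\varphi|_U$ ranges over a definable family. There are constants $C_0$ and $N_0$, depending only on the family, such that every $V_z(\varphi)$ has at most $N_0$ components and*

$$
\int_0^\infty\frac{|V_z(\varphi)|}{z^2}\,dz=\int_{\mathbb R}\frac{d\tau}{m_\varphi(\tau)}\le C_0 .
$$

*Proof.* The component bound follows from (T1) and (T3), and the equality from Tonelli's theorem.

Fix $t>0$. For each $\tau$ with $m_\varphi(\tau)<\infty$, choose $w(\tau)\in U$ and $v(\tau)\in\partial\varphi(w(\tau))$ with $\varphi(w(\tau))=\tau$ and $\|v(\tau)\|\le m_\varphi(\tau)+t$. By (T2), the choice can be made definably in $\tau$, $t$ and the family parameter. By (T3), the curve $w(\cdot)$ consists of boundedly many points and $C^1$ arcs with monotone coordinates. It lies in $U$, so its length is at most a constant $C_0$ independent of $t$ and $\varphi$.

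On each arc, the subgradient inequality gives

$$
\tau'-\tau\ge\langle v(\tau),w(\tau')-w(\tau)\rangle+o(|\tau'-\tau|).
$$

Letting $\tau'\to\tau$ from both sides shows that $\langle v(\tau),w'(\tau)\rangle=1$. Hence $\|w'(\tau)\|\ge1/(m_\varphi(\tau)+t)$. Integrate and let $t\downarrow0$. ∎

**Lemma A.2.** *Suppose $\varphi|_U$ is definable in $\mathbb R_{\rm an}$, and let $J$ be a compact interval. There are a finite nonempty set $V$ and constants $C>0$ and $\nu\in(0,1]$ such that $\operatorname{dist}(\tau,V)\le C\,m_\varphi(\tau)^{1+\nu}$ for all $\tau\in J$.*

*Proof.* By Lemma A.1 and o-minimality, $m_\varphi$ has finitely many zeros. Choose a finite set $V$ containing these zeros and the endpoints of $J$, such that on each interval of $J\setminus V$ the function $m_\varphi$ is either continuous or identically infinite.

In the first case, (T4) gives $m_\varphi(\tau)\sim a|\tau-\tau_0|^q$ at each endpoint $\tau_0$. Integrability of $1/m_\varphi$ forces $q<1$. Take $\bar q\in[\frac12,1)$ at least as large as these finitely many exponents. Then $m_\varphi(\tau)/\operatorname{dist}(\tau,V)^{\bar q}$ is bounded away from zero on $J\setminus V$. Set $1+\nu=1/\bar q$. ∎

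## Appendix B Proofs of Complexity Analysis

### B.1 Proof Sketch

**Step 1: From steps to KKT residuals.** The update (3.1) is a proximal gradient step on $P_\rho$, and subgradients of $P_\rho$ are the residuals in Definition 2.1.

**Step 2: A potential measured in length.** We reparametrize the values of $P_\rho$ so that an accurate clipped step lowers the potential by a fixed fraction of its length. The initial potential is $\ell$.

**Step 3: Bounding the length.** We apply Lemma A.1 with $\rho$ as a parameter of the family.

**Step 4: The exact constant.** An energy inequality with unit coefficient bounds the mean squared residual by the mean squared gradient error plus the decrease of $P_\rho$. Lemma A.2 shows that this decrease is of lower order.

### B.2 Common Auxiliary Lemmas

For a step from $(w,d)$, put $e=\hat d-\nabla f(x)$. Since $\|\nabla f(x)\|\le G$, we have $\|e\|\le\|d-\nabla f(x)\|$. We identify $e$ with $(e,0)$.

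**Lemma B.1.** *Suppose Assumption 2.1 holds and $\delta:=\mu\Lambda_\rho\le\frac14$. Define $v=s-e+\nabla S_\rho(w^+)-\nabla S_\rho(w)$ and $D=P_\rho(w)-P_\rho(w^+)$. Then $v=(u,y^+-x^+)\in\partial P_\rho(w^+)$, where*

$$
u\in\nabla f(x^+)+\rho\nabla c(x^+)c(x^+)+\partial h(x^+)-\partial g(y^+).
$$

*Moreover,*

$$
\|v\|\le\tfrac54\|s\|+\|e\|,\qquad \rho\|\nabla c(x^+)c(x^+)\|\le\|v\|+3G, \tag{B.1}
$$

$$
D\ge\mu\langle s-e,s\rangle-\tfrac12\delta\mu\|s\|^2, \tag{B.2}
$$

$$
\frac{\|v\|^2}{1+\delta}+\frac{\|s\|^2}{2}\le\|e\|^2+\frac{2D}{\mu}. \tag{B.3}
$$

*Proof.* By Moreau's identity, $b^+=\operatorname{prox}_{\mu g^*}(b+\mu x)$ and $b^+\in\partial g(y^+)$. Thus $w^+=\operatorname{prox}_{\mu H}(w-\mu(\nabla S_\rho(w)+e))$, which means that

$$
s-e-\nabla S_\rho(w)\in\partial H(w^+).
$$

This gives $v\in\partial P_\rho(w^+)$ and the inclusion for $u$. The second block of $v$ is $(y^+-x)-x^++x=y^+-x^+$. Since $\|v-(s-e)\|\le\delta\|s\|$, and $f,h,g$ are $G$-Lipschitz, (B.1) follows.

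Adding the subgradient inequality for $H$ at $w^+$ to the descent inequality for $S_\rho$ gives (B.2). As in [3], expand the inner product:

$$
\|e\|^2+2D/\mu\ge\|s-e\|^2+(1-\delta)\|s\|^2 .
$$

By the Cauchy–Schwarz inequality, $\|v\|^2\le(1+\delta)(\|s-e\|^2+\delta\|s\|^2)$. Since $1-2\delta\ge\frac12$, this proves (B.3). ∎

**Lemma B.2.** *Suppose in addition that Assumption 2.5 holds and $x\in\mathcal X$. Let $x'=x+\beta(x^+-x)$ with $\beta\in[0,1]$, and put $a=\beta\mu\rho\kappa^2\le1$. Then*

$$
\|c(x')\|^2\le(1-a)\|c(x)\|^2+a\Big(\frac{3G}{\kappa\rho}\Big)^2 .
$$

*In particular, $x'\in\mathcal X$ whenever $\rho\ge3G/(\kappa c_0)$.*

*Proof.* The function $\phi=\frac12\|c\|^2$ is $(G^2+C_cL_c)$-smooth. By (3.1), $x'=x-\beta\mu\rho(\nabla\phi(x)+q)$ with $\|q\|\le3G/\rho$. The step size $\beta\mu\rho$ is at most the inverse of the smoothness constant, so

$$
\phi(x')\le\phi(x)-\tfrac12\beta\mu\rho\big(\|\nabla\phi(x)\|^2-\|q\|^2\big).
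$$

Now use $\|\nabla\phi(x)\|\ge\kappa\|c(x)\|$. ∎

### B.3 Oracle Complexity Analysis of Algorithm 1

Put $t=\varepsilon/4$ and define the potential

$$
\Phi(w)=\int_{F^*}^{P_\rho(w)}\frac{d\tau}{\max\{t,m(\tau)\}} .
$$

Then $\Phi\ge0$ and $\Phi(w^0)=\ell$. The choice of $M$ gives $r\le\mu t$.

**Lemma B.3.** *Every clipped step $w\to w'$ of Algorithm 1 satisfies $P_\rho(w')\le P_\rho(w)+r\|e\|$ and*

$$
\Phi(w')\le\Phi(w)-\frac r7\,\mathbf 1\{\|s\|\ge t\}+\frac{2r\|e\|}{t}.
$$

*Proof.* The function $P_\rho$ is $\Lambda_\rho$-weakly convex and $\mu\Lambda_\rho=\frac14$. Therefore

$$
P_\rho(w')\le P_\rho(w)-\beta D+\tfrac18\beta\mu\|s\|^2 . \tag{B.4}
$$

With (B.2) and $\beta\mu\|s\|\le r$, this gives the first claim. Hence $\Phi(w')\le\Phi(w)+r\|e\|/t$.

This proves the second claim if $\|s\|<t$. It also proves it if $t\le\|s\|<4\|e\|$, because then $r\|e\|/t>r/7$.

Suppose finally that $\|s\|\ge\max\{t,4\|e\|\}$. Then $\beta\mu\|s\|=r$. By (B.2), $D\ge\frac12\mu\|s\|^2$, and (B.4) gives $P_\rho(w')\le P_\rho(w)-\beta D/2$. By (B.1), $\|v\|^2\le\frac94\|s\|^2\le\frac92D/\mu$.

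Every $\tau\in[P_\rho(w)-\beta D/2,\,P_\rho(w)]$ lies within $D$ of $P_\rho(w^+)$. Using the pair $(w^+,v)$ in the definition of $m$ gives $\max\{t,m(\tau)\}^2\le\frac{11}2D/\mu$ on this interval. Thus

$$
\Phi(w)-\Phi(w')\ge\beta\sqrt{\mu D/22}\ge\frac{\beta\mu\|s\|}{\sqrt{44}}\ge\frac r7 .\qquad∎
$$

#### Proof of Theorem 3.1

Call one pass through lines 1–4 an *epoch*. Epochs use independent randomness.

*Gradient error.* Put $e_k=d_k-\nabla f(x_k)$. Then $\mathbb E\|e_1\|^2\le\alpha\sigma^2$, and each round moves $x$ by at most $\bar r$. Expanding (3.2) gives the usual recursions (see [17, Appendix C]):

$$
\mathbb E\|e_{k+1}\|^2\le(1-\alpha)\mathbb E\|e_k\|^2+
\begin{cases}2\alpha^2\sigma^2+2L^2\bar r^2&\text{(recursive)},\\ \alpha^2\sigma^2+L^2\bar r^2/\alpha&\text{(Polyak)}.\end{cases}
$$

In both cases $\mathbb E\|e_k\|^2\le4\alpha\sigma^2$ by induction. Movement within a round adds at most $L\bar r\le\sqrt\alpha\,\sigma$ to the error. So every step satisfies $\mathbb E\|e\|\le3\sqrt\alpha\,\sigma=12t/1500$.

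*Success of an epoch.* Let $R$ be the step chosen in line 3. Summing Lemma B.3 over the $KM$ steps gives

$$
\mathbb P(\|s^R\|\ge t)\le\frac{7\ell}{K\bar r}+\frac{168}{1500}.
$$

The error $\tilde e$ of the validation step satisfies $\mathbb E\|\tilde e\|^2\le\sigma^2/K\le\alpha\sigma^2$. Proximal mappings are nonexpansive, so $\|s(\tilde w,\tilde d)-s^R\|\le\|\tilde e\|+\|e^R\|$. By Markov's inequality, this exceeds $t$ with probability at most $16/1500$.

An epoch with $K\bar r\ge56\ell$ therefore fails with probability at most $1/4$. Since $K$ doubles, the algorithm stops almost surely, and the expected sum of $K$ over the executed epochs is $\mathcal O(K_0+\ell/\bar r)$. An epoch uses at most $3K$ samples and $KM+1$ steps. The stated counts follow from $M\le1+16\bar r\Lambda_\rho/\varepsilon$ and $K_0\bar r\le2\sigma/L$.

*The output.* Bound the squared validation error of the last epoch by the sum over all epochs. Its expectation is then at most $\sum_j\sigma^2/(2^jK_0)\le2\alpha\sigma^2$. By (B.1),

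$$
(\mathbb E\|\bar v\|^2)^{1/2}\le\tfrac58\varepsilon+\sqrt{2\alpha}\,\sigma\le\varepsilon .
$$

A clipped step raises $P_\rho$ by at most $r\|e\|$. By (B.3), the final step raises it by at most $\mu\|\tilde e\|^2/2$. Summing over all executed epochs, the output $\bar w$ satisfies

$$
\mathbb E P_\rho(\bar w)-P_\rho(w^0)\le\mathcal O\big(\varepsilon(K_0\bar r+\ell)+\varepsilon^2\big).
$$

The bound on $\mathbb E\|c(\bar x)\|^2$ follows from (3.3) and $P_\rho(\bar w)\ge F^*+\frac\rho2\|c(\bar x)\|^2$. ∎

#### Proof of Theorem 3.2

We have $\Delta_\rho=\Delta_0+\frac\rho2\|c(x^0)\|^2$, so $\mu\Delta_\rho=\mathcal O(1)$. We may assume $\Delta_\rho>0$.

There are a ball $B$ and $\vartheta\in(0,1]$ such that, for all large $\rho$,

$$
P_\rho(x,b)\ge P_\rho(w^0)+\vartheta\Delta_\rho\qquad\text{whenever }x\notin B. \tag{B.5}
$$

In case (a) of Assumption 2.4, take $B\supset\mathcal X$ and $(1+\vartheta)\|c(x^0)\|^2<c_0^2$. In case (b), $\Delta_\rho=\Delta_0$ and coercivity applies. Let $U$ be an open ball containing $B\times\{b:\|b\|\le G\}$.

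Put $W_z=\{\tau\in[F^*,P_\rho(w^0)]:m(\tau)<z\}$ and $z_0=\sqrt{\vartheta\Delta_\rho/\mu}$. By Tonelli's theorem,

$$
\ell=\int_t^\infty\frac{|W_z|}{z^2}\,dz .
$$

The range $z>z_0$ contributes at most $\Delta_\rho/z_0=\sqrt{\mu\Delta_\rho/\vartheta}=\mathcal O(1)$.

Let $z\le z_0$ and $\tau\in W_z$. There is a pair $(w,v)$ with $v\in\partial P_\rho(w)$, $\|v\|<z$ and $|P_\rho(w)-\tau|<\mu z^2\le\vartheta\Delta_\rho$. By (B.5), $w\in U$. Hence

$$
W_z\subset V_z(P_\rho)+[-\mu z^2,\mu z^2]. \tag{B.6}
$$

*Part 1.* The functions $P_\rho|_U$ form a definable family. By Lemma A.1 and (B.6), $|W_z|\le|V_z(P_\rho)|+2N_0\mu z^2$. The range $z\le z_0$ therefore contributes at most $C_0+2N_0\mu z_0$. This is bounded, because $\mu z_0=\sqrt{\vartheta\mu\Delta_\rho}$.

*Part 2.* We approximate $f$ locally by polynomials, following Yomdin [18]. Cover the projection of $U$ onto the $x$-space by $J=\mathcal O(t^{-n/(p-1)})$ balls. Choose them so small that on the $j$-th ball a Taylor polynomial $f_j$ of degree $p-1$ satisfies $|f-f_j|\le t$ and $\|\nabla f-\nabla f_j\|\le t$.

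Let $P_{\rho,j}$ be $P_\rho$ with $f$ replaced by $f_j$. These functions belong to one definable family, parametrized by $\rho$ and the polynomial coefficients. For $t\le z\le z_0$, the pair $(w,v)$ above shows that

$$
W_z\subset\bigcup_{j\le J}\big(V_{2z}(P_{\rho,j})+[-t-\mu z^2,\ t+\mu z^2]\big).
$$

By Lemma A.1, this range contributes at most $J(2C_0+2N_0+2N_0\mu z_0)=\mathcal O(J)$. ∎

#### Proof of Corollary 3.3

The counts and the bound $\mathbb E\|\bar v\|^2\le\varepsilon^2$ follow from Theorems 3.1 and 3.2. By (B.1),

$$
(\mathbb E\|\nabla c(\bar x)c(\bar x)\|^2)^{1/2}\le(\varepsilon+3G)/\rho .
$$

This proves case 1. In case 2, Lemma B.2 gives $\bar x\in\mathcal X$ for small $\varepsilon$, so Assumption 2.5 converts the same bound into feasibility. In case 3, $\Delta_\rho=\Delta_0$, and Theorem 3.1 gives $\mathbb E\|c(\bar x)\|^2=\mathcal O(1/\rho)$. For $f\in C^\infty$, apply Theorem 3.2(2) with arbitrarily large $p$. ∎

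### B.4 Oracle Complexity Analysis of Algorithm 2

The hypotheses of Theorem 3.4 are in force throughout. The trajectory in line 1 does not depend on $K$, so we regard it as infinite.

**Lemma B.4.** *All iterates lie in $\mathcal X$. There are deterministic constants $C_1$, $C$ and $\nu\in(0,1]$, and a deterministic finite set $V$, such that $\rho^i\|c(x^i)\|\le C_1$ and the energy $E^i=P_{\rho^i}(w^i)+C_1^2/(2\rho^i)$ satisfies*

$$
\mu^i\Big(\frac{\|v^i\|^2}{1+\delta^i}+\frac{\|s^i\|^2}2\Big)\le\mu^i\|e^i\|^2+2(E^i-E^{i+1}), \tag{B.7}
$$

$$
|E^{i+1}-F(x^{i+1})|\le2G\|v^i\|+C/\rho^i, \tag{B.8}
$$

$$
\operatorname{dist}(E^{i+1},V)\le C\big(\|v^i\|^{1+\nu}+1/\rho^i\big). \tag{B.9}
$$

*Here $\delta^i=1/(4\omega_k)$ for steps in round $k$.*

*Proof.* Lemma B.2 keeps the iterates in $\mathcal X$. It gives $\|c(x^i)\|\le\max\{\|c(x_k)\|,\,3G/(\kappa\rho_k)\}$ within round $k$, and

$$
\|c(x_{k+1})\|^2\le\exp(-\kappa^2\gamma_k\rho_k)\,\|c(x_k)\|^2+\Big(\frac{3G}{\kappa\rho_k}\Big)^2 .
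$$

Since $\gamma_k\rho_k\to\infty$ and $\rho_{k+1}/\rho_k\to1$, the products $\rho^i\|c(x^i)\|$ are bounded by a deterministic $C_1$.

Raising the penalty from $\rho^i$ to $\rho^{i+1}$ increases $P_\rho(w^{i+1})$ by at most $\frac12C_1^2(1/\rho^i-1/\rho^{i+1})$. So (B.3) implies (B.7).

Write $(x,b)=w^{i+1}$, and let $y$ be the point $y^+$ of step $i$. Since $b\in\partial g(y)$,

$$
P_0(x,b)-F(x)=g(x)-g(y)-\langle b,x-y\rangle\in[0,\,2G\|x-y\|].
$$

This proves (B.8).

Finally, consider the Lagrangian $\varphi(x,b,\lambda)=P_0(x,b)+\langle\lambda,c(x)\rangle$. Take a ball $U$ containing all points with $x\in\mathcal X$, $\|b\|\le G$ and $\|\lambda\|\le C_1$. At $\lambda=\rho^ic(x)$, the function $\varphi$ has the subgradient $(v^i,c(x))$, whose norm is at most $\|v^i\|+C_1/\rho^i$. Its value differs from $E^{i+1}$ by $\mathcal O(1/\rho^i)$.

If $\|v^i\|\le1$, this value lies in a fixed compact interval by (B.8), and Lemma A.2 gives (B.9). If $\|v^i\|>1$, then (B.9) follows directly from (B.8). ∎

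Put $e_k=d_k-\nabla f(x_k)$ and $\zeta_k(x)=\nabla\mathbf f(x,\xi_k)-\nabla f(x)$. With $\alpha_k=1/k$, the recursion (3.2) gives

$$
ke_k=Y_k+Z_k,\qquad Y_k=\sum_{j\le k}\zeta_j(x_j),\qquad Z_k=\sum_{2\le j\le k}(j-1)\big(\zeta_j(x_j)-\zeta_j(x_{j-1})\big). \tag{B.10}
$$

Both sums are martingales. The conditional second moments of their $j$-th increments are $\sigma^2(x_j)$ and at most $L^2(A_j-A_{j-1})$, respectively. The sequence $A_j$ is predictable.

Define

$$
q_k=\sum_{i\in\text{round }k}\mu_k(\|v^i\|^2+\|s^i\|^2),\qquad p_k=\sum_{i\in\text{round }k}\mu_k\|e^i\|^2,\qquad T_K=\sum_{k\ge K}q_k .
$$

By the Cauchy–Schwarz inequality, every iterate $x$ of round $k$, including $x_{k+1}$, satisfies

$$
\|x-x_k\|^2\le\gamma_k\sum_{i\in\text{round }k}\mu_k\|s^i\|^2\le\gamma_kq_k. \tag{B.11}
$$

**Lemma B.5.** *Almost surely, $T_K=\mathcal O(\gamma_K\omega_K^2)$, $A_K=\mathcal O(K\omega_K^{-4})$, and the iterates converge to a KKT point.*

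*Proof.* In this proof, constants may depend on the sample path.

*A pathwise error bound.* Put $B_k=2+k+A_k$. The increments of $ke_k$ have conditional second moment at most $2(\sigma^2+L^2)(B_k-B_{k-1})$. Also

$$
\sum_k\frac{B_k-B_{k-1}}{B_k\ln^2B_k}\le\frac1{\ln2}.
$$

Dividing the increments by $\sqrt{B_k}\ln B_k$ therefore gives an $L^2$-bounded martingale, which converges almost surely. By Kronecker's lemma, $\|ke_k\|^2=\mathcal O(B_k\ln^2B_k)$.

Since $\mathcal X$ is bounded, $\ln B_k=\mathcal O(\omega_k)$. Together with (B.11), this gives

$$
p_k\le C\gamma_k\omega_k^2\Big(\frac1k+\frac{A_k}{k^2}\Big)+C\gamma_k^2q_k .
$$

For $k\ge K$, (B.11) gives $A_k\le A_K+\sum_{K\le j<k}j^2\gamma_jq_j$. The schedule (3.4) satisfies

$$
\sum_{k\ge j}\frac{\gamma_k\omega_k^2}{k}=\mathcal O(\gamma_j\omega_j^2),\qquad \sum_{k\ge j}\frac{\gamma_k\omega_k^2}{k^2}=\mathcal O\Big(\frac{\gamma_j\omega_j^2}{j}\Big),\qquad j\gamma_j^2\omega_j^2\asymp\omega_j^{-4}.
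$$

Exchanging the order of summation yields, for all $K'\ge K$,

$$
\sum_{k=K}^{K'}p_k\le C\gamma_K\omega_K^2\Big(1+\frac{A_K}K\Big)+C\omega_K^{-4}\sum_{k=K}^{K'}q_k . \tag{B.12}
$$

*Convergence of the energy.* By (B.7), $q_k$ is at most $2p_k$ plus four times the decrease of $E$ in round $k$. We have $E^i\ge F^*$. For one large fixed $K$, the last term of (B.12) can be absorbed. This shows that $\sum q_k<\infty$, and then that $\sum p_k<\infty$.

By (B.7), $E^i$ now converges to a limit $E^\infty$. Since $\sum\gamma_k=\infty$, we have $\liminf\|v^i\|=0$. So (B.9) gives $E^\infty\in V$. As $V$ is finite, (B.9) bounds $|E^{i+1}-E^\infty|$ for all large $i$.

*The rate.* Some step $i$ in rounds $K,\dots,2K-1$ has $\|v^i\|^2\le CT_K/(K\gamma_K)$. Sum (B.7) over all later steps, and apply (B.9) and (B.12). For large $K$,

$$
T_{2K}\le C\Big(\frac{T_K}{K\gamma_K}\Big)^{(1+\nu)/2}+\frac C{\rho_K}+C\gamma_K\omega_K^2\Big(1+\frac{A_K}K\Big)+C\omega_K^{-4}T_K . \tag{B.13}
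$$

For $K=2^j$, put $t_j=T_K/(\gamma_K\omega_K^2)$ and $t_j^*=\max_{j'\le j}t_{j'}$. Summing (B.11) over dyadic blocks gives

$$
A_K\le C\sum_{j'<j}2^{j'}\omega_{2^{j'}}^{-4}\,t_{j'}\le CK\omega_K^{-4}\,t_j^* . \tag{B.14}
$$

Divide (B.13) by $\gamma_K\omega_K^2$. Its first term becomes

$$
\mathcal O\big(K^{-\nu/2}\omega_K^{2+\nu}\big)\,t_j^{(1+\nu)/2}=o(1)(1+t_j).
$$

Therefore $t_{j+1}\le C+o(1)\,t_j^*$, and the sequence $t_j$ is bounded. With (B.14) and the monotonicity of $T_K$ and $A_K$, this proves both rates.

*Convergence of the iterates.* The path length in rounds $K,\dots,2K-1$ is $\mathcal O(\sqrt{K\gamma_KT_K})=\mathcal O(\omega_K^{-2})$. This is summable over $K=2^j$, so $x^i$ converges to a point $x^\infty$. That point is feasible by Lemma B.4. Along a subsequence, $v^i\to0$ and the bounded multipliers and subgradients converge. The graphs of $\partial h$ and $\partial g$ are closed, so $x^\infty$ is a KKT point. ∎

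#### Proof of Theorem 3.4

From here on, all constants and $o(1)$ terms are deterministic. Write $\omega=\omega_K$ and $\gamma=\gamma_K$. Let $\mathcal A$ be the event that the run is accepted, and put

$$
\Gamma=\sum_{i\in I}\mu^i\asymp K\gamma\,\omega^{-1/2}.
$$

*Acceptance.* Suppose $\sum_{i\in I}\mu^i\|s^i\|^2\le\gamma\omega^3$. Then the steps in $I$ with $\|s^i\|^2>\omega^5/K$ have total weight $\sum\mu^i$ at most $K\gamma\omega^{-2}=o(\Gamma)$. Hence, for large $K$, the indices $i_1<i_2$ exist and

$$
\sum_{i_1<i\le i_2}\mu^i=(1-o(1))\Gamma. \tag{B.15}
$$

By Lemma B.5, almost surely both inequalities in line 3 hold for all large $K$. Thus $\mathbb P(\mathcal A)\to1$.

*Gradient error.* On $\mathcal A$, for $k\le K$, the martingale $Z_k$ agrees with the one obtained by keeping only the increments with $A_j\le K/\omega^2$. The second moment of that martingale is at most $L^2K/\omega^2$.

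The function $\sigma^2(\cdot)$ is bounded, and it is continuous by Assumption 2.3. Since $x_j\to x^\infty$ almost surely,

$$
\frac{\mathbb E\|Y_k\|^2}{k}=\frac1k\sum_{j\le k}\mathbb E\sigma^2(x_j)\to\sigma_\infty^2 .
$$

On $\mathcal A$, (B.11) bounds the movement within any round of $I$ by $\mathcal O(\gamma\omega^{3/2})=o(K^{-1/2})$. All these rounds have index $k=(1-o(1))K$. So (B.10), Minkowski's inequality and Doob's inequality give

$$
\max_{i\in I}\mathbb E\big[\mathbf 1_{\mathcal A}\|e^i\|^2\big]\le\frac{\sigma_\infty^2+o(1)}K,\qquad
\mathbb E\Big[\mathbf 1_{\mathcal A}\max_{i\in I}\|e^i\|^2\Big]=\mathcal O(1/K). \tag{B.16}
$$

*Decrease of the energy.* Work on $\mathcal A$, and put

$$
\chi=\|v^{i_1}\|+\|v^{i_2}\|,\qquad \mathcal D=|E^{i_1+1}-E^{i_2+1}|.
$$

The path length over $I$ is at most $\sqrt{\Gamma\gamma\omega^3}=o(1)$. Since $F$ is Lipschitz, (B.8) gives $\mathcal D\le2G\chi+o(1)$.

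Suppose $\chi$ is below a small fixed threshold and $K$ is large. Then this bound and (B.9) show that both energies have the same nearest point in the finite set $V$. Hence

$$
\mathcal D\le C(\chi^{1+\nu}+1/\rho_K).
$$

Above the threshold, the same inequality follows from $\mathcal D\le2G\chi+o(1)$ after enlarging $C$.

By (B.1), (B.16) and the choice of $i_1$ and $i_2$, we have $\mathbb E[\mathbf 1_{\mathcal A}\chi^2]=\mathcal O(\omega^5/K)$. Since $1+\nu\le2$ and $1/\rho_K\asymp\gamma/\omega$,

$$
\mathbb E[\mathbf 1_{\mathcal A}\mathcal D]=\mathcal O\big((\omega^5/K)^{(1+\nu)/2}+\gamma/\omega\big)=o(\Gamma/K). \tag{B.17}
$$

*Conclusion.* Sum (B.7) over $i_1<i\le i_2$, noting that $\delta^i=o(1)$ on $I$. By (B.15)–(B.17),

$$
\mathbb E\big[\mathbf 1_{\mathcal A}\|\bar v\|^2\big]\le\frac{1+o(1)}{\Gamma}\,\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(\sum_{i\in I}\mu^i\|e^i\|^2+2\mathcal D\Big)\Big]\le\frac{\sigma_\infty^2+o(1)}K .
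$$

On $\mathcal A$ we also have $\|c(\bar x)\|=\mathcal O(1/\rho_K)=o(K^{-1/2})$.

On the complement of $\mathcal A$, Algorithm 1 runs with fresh samples. By Theorems 3.1 and 3.2, it uses $\mathcal O(K)$ samples and steps in expectation, and its mean squared residual is at most $1/K$. By Lemma B.2 and (B.1), its mean squared constraint violation is $\mathcal O(1/K)$. Each of these contributions is multiplied by $\mathbb P(\mathcal A^c)=o(1)$. Line 1 uses $K$ samples and $\mathcal O(K\omega^2)$ steps, which completes the proof. ∎

### B.5 Proof of Theorem 3.5

*The instances.* Let $\psi$ be an odd, $C^1$, piecewise quadratic function with $\psi(t)=t$ on $[-2,2]$, $0\le\psi'\le1$, and $\psi'=0$ outside $[-3,3]$. Take $h=g=0$, $x^0=(0,1)$ and

$$
\mathbf f(x,\xi)=\xi\,\psi(x_1)-\psi(x_2),\qquad \xi\sim\mathcal N(\theta,\sigma^2),\qquad c(x)=\psi(\|x\|^2-1).
$$

Assumptions 2.1–2.5 hold with $c_0=\frac12$ and constants independent of $\theta$. We allow the method to observe each drawn $\xi$ directly.

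*From KKT points to estimators.* Fix $a\in(0,\frac12]$ and let $|\theta|\le a$. Let $\hat\theta$ be $-\bar x_1/\bar x_2$ clipped to $[-a,a]$, with $\hat\theta=a$ if $\bar x_2=0$. If $\bar x\in\mathcal X$, then $\bar u=(\theta,-1)+2\bar\lambda\bar x$. Hence

$$
\|\bar u\|\ge\frac{|\theta\bar x_2+\bar x_1|}{\|\bar x\|}\ge\frac{|\hat\theta-\theta|}{\sqrt{1+a^2}} .
$$

For the last inequality, note that $(T-\theta)/\sqrt{1+T^2}$ has no interior local minimum on $[a,\infty)$. It tends to $1$ as $T\to\infty$ and is at most $1$ at $T=a$, so it is smallest at $T=a$. The case $T\le-a$ is symmetric.

A stochastic $\varepsilon$-KKT point has $\mathbb P(\bar x\notin\mathcal X)\le4\varepsilon^2$. Therefore

$$
\mathbb E_\theta(\hat\theta-\theta)^2\le(1+17a^2)\varepsilon^2 . \tag{B.18}
$$

*Uniformity on an interval.* Let $Q$ be any number larger than the supremum in the theorem, which we may assume is finite. Let $\Theta_j$ be the set of $\theta\in[-a,a]$ for which (B.18) and $\mathbb E_\theta N_\varepsilon\le Q/\varepsilon^2$ hold for all $\varepsilon\le1/j$. These sets cover $[-a,a]$.

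Each $\Theta_j$ is closed. Indeed, for every $k$, both $\mathbb E_\theta\min\{N_\varepsilon,k\}$ and $\mathbb E_\theta[(\hat\theta-\theta)^2\mathbf 1\{N_\varepsilon\le k\}]$ are continuous in $\theta$, and they increase to the quantities in question. By Baire's theorem, some $\Theta_j$ contains an interval. Fix a smooth prior density $\pi$ supported in it, with finite Fisher information $\mathcal I$.

*The van Trees argument* [14]. Let $\theta\sim\pi$ and $\varepsilon\le1/j$. Put $\hat\theta_k=\hat\theta\,\mathbf 1\{N_\varepsilon\le k\}$ and

$$
\Sigma_k=\frac{\pi'(\theta)}{\pi(\theta)}+\frac1{\sigma^2}\sum_{i\le\min\{N_\varepsilon,k\}}(\xi_i-\theta).
$$

Integration by parts in $\theta$, for $k$ observations, gives $\mathbb E[(\hat\theta_k-\theta)\Sigma_k]=1$. The observations after time $N_\varepsilon$ drop out because they have conditional mean $\theta$. Orthogonality of martingale increments gives $\mathbb E\Sigma_k^2\le\mathcal I+Q/(\sigma^2\varepsilon^2)$.

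Apply the Cauchy–Schwarz inequality, let $k\to\infty$, and use (B.18):

$$
1\le(1+17a^2)\big(\varepsilon^2\mathcal I+Q/\sigma^2\big).
$$

Letting $\varepsilon\to0$ and then $a\to0$ gives $Q\ge\sigma^2$. ∎
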